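# Stable Manifold Embeddings Without Self-Avoidance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard theorems on stable (distance-preserving) manifold embeddings require a bounded condition number. This limits curvature, and it also keeps distant parts of the manifold apart. We show that the second requirement can be dropped if the embedding may be nonlinear and adapted to the manifold. A closed $K$-dimensional manifold immersed in $\mathbb R^N$, with curvature at most $1/\tau$ and volume $V$, embeds with conditioning $\epsilon$ in a dimension that is polynomial in $K$ and $1/\epsilon$, logarithmic in $V/\tau^K$, and independent of $N$. The manifold may touch or cross itself. For curves, a bound on total curvature suffices. For fixed $K$ and $\epsilon$, the dependence on volume is optimal. Nonlinearity is essential: on some embedded manifolds of bounded curvature and volume, every stable linear embedding needs at least $N-K-2$ measurements.**

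***Index Terms*—Manifold Embedding, Nonlinear Dimensionality Reduction, Condition Number, Doubling Dimension**

## I. Introduction

A smooth family of signals with few degrees of freedom can be compressed with little distortion of its geometry. Baraniuk and Wakin [3] proved this for random projections. Yap, Wakin and Rozell [1], [2] proved it for any matrix with the Restricted Isometry Property (RIP) of sufficient order, once its column signs are randomized.

These results depend on the condition number of the manifold, which controls two things. One is *curvature*, a local property. The other is *self-avoidance*: points that are far apart along the manifold must be far apart in space. Self-avoidance is global and fragile. One near collision makes the condition number arbitrarily large, and one crossing makes it infinite.

The authors of [1] also placed their theorem within a broader problem, that of embedding sets of small doubling dimension into a small Euclidean space. A recent preprint answers the general problem negatively [10]. It is therefore natural to ask which geometric assumptions make dimensionality reduction possible, and whether self-avoidance is among them.

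We show that the answer depends on the type of map. Without self-avoidance, linear maps may be unable to remove more than $K+2$ dimensions. A nonlinear map adapted to the manifold needs only bounds on curvature and volume, and its target dimension is logarithmic in the volume. We deduce this from a Johnson–Lindenstrauss (JL) lemma for unions of nearly flat pieces in arbitrary relative position.

Section II gives background, Section III states the results, and Section IV proves the general theorem. Section V lists what remains open. The Appendix contains the remaining proofs.

## II. Background

### A. Stable Embeddings

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P^\perp=\mathrm{Id}-P$ for an orthogonal projector $P$. The letters $c,C$ denote positive universal constants.

**Definition II.1.** *A map $F:X\to\mathbb R^M$, not necessarily linear, is a* stable embedding *of $X\subset\mathbb R^N$ with* conditioning *$\epsilon$ if for all $x,y\in X$,*
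$$(1-\epsilon)\|x-y\|\le\|F(x)-F(y)\|\le(1+\epsilon)\|x-y\|.$$

We use three standard facts.

- *Kirszbraun's theorem* [20]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- *Local lemma* [21]. Suppose each of finitely many events has probability at most $p$ and is determined by independent variables that it shares with at most $D$ other events. If $ep(D+1)\le1$, then with positive probability none of them occurs.
- *Gaussian matrices* [22]. Let $G$ be an $M\times d$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, where $d\le M$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $(\sqrt d+t)/\sqrt M$ of $1$. With at least the same probability, $\|PG\|\le(2\sqrt d+t)/\sqrt M$ for a fixed projector $P$ of rank at most $d$.

### B. Manifold Characteristics

Let $\mathcal M$ be a closed (compact, boundaryless) $K$-dimensional manifold, smoothly immersed in $\mathbb R^N$. We say that it has *curvature at most $1/\tau$* if its unit-speed geodesics have acceleration at most $1/\tau$ in $\mathbb R^N$. Condition number $1/\tau$ implies this, but the converse fails.

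If $V$ is the volume of $\mathcal M$ and $\omega_K$ is the volume of the unit $K$-ball, the *normalized volume* is
$$\bar V=\frac{V}{\omega_K\tau^K}.$$
An embedding of $\mathcal M$ always means an embedding of its image, with the Euclidean distance.

**Definition II.2.** *A set $Y\subset\mathbb R^N$ is* $(K,\delta)$-flat *if some orthogonal projector $P$ of rank $K$ satisfies $\|P^\perp(x-y)\|\le\delta\|x-y\|$ for all $x,y\in Y$.*

### C. Related Work

Under condition number $1/\tau$, random linear maps need $O(\epsilon^{-2}(K+\log\bar V))$ rows. This bound was reached through [3]–[7], and lower bounds for arbitrary maps appear in [8]. Preserving only path lengths involves only tangent vectors and needs no self-avoidance [4], [6]. For algebraic sets, the degree can replace the condition number [11]. None of these results bounds the dimension needed for Euclidean distances by curvature and volume alone.

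The doubling problem goes back to Lang and Plaut [9]. They showed that finite unions of embeddable sets are embeddable, but their dimension adds up over the pieces and their distortion is not close to $1$. Nearly isometric embeddings of doubling sets exist for a fractional power of the distance [12], [13]. Indyk and Naor [14] observed that linear maps cannot solve the doubling problem. Proposition III.1(a) is a smooth version of that observation.

Our proof borrows several ideas.

- Sorting scales by the number of approximate translation symmetries comes from quantitative stratification [15].
- Averaging over random radii, with errors that telescope to a logarithm, is used in [16], [17].
- The local lemma is applied scale by scale in [18].
- Maps that rotate slowly with the logarithm of the scale appear in [19].

## III. Main Result

**Theorem III.1.** *Let $\mathcal M$ be a closed $K$-dimensional manifold, smoothly immersed in $\mathbb R^N$, with curvature at most $1/\tau$ and normalized volume $\bar V$. For every $0<\epsilon\le\frac12$, there is a stable embedding of $\mathcal M$ into $\mathbb R^M$ with conditioning $\epsilon$ and*
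$$M\le \frac{CK^5}{\epsilon^{3}}\left(\log(e+\bar V)+K^2\log\frac K\epsilon\right).$$

Nothing is assumed about how different parts of $\mathcal M$ meet. They may cross, be tangent, or run side by side at arbitrarily small distances. The theorem follows, in Appendix B, from a statement that needs no smoothness.

**Theorem III.2.** *There is a universal constant $C_1$ with the following property. Let $K\ge1$, $n\ge2$, $0<\epsilon\le\frac12$ and $\ell=\log(nK/\epsilon)$. Suppose $X\subset\mathbb R^N$ is a union of $n$ sets that are $(K,\delta)$-flat, where*
$$\delta\le\left(\frac{\epsilon}{K\ell}\right)^{C_1K}.\tag{1}$$
*Then $X$ has a stable embedding into $\mathbb R^M$ with conditioning $\epsilon$ and $M\le CK^5\epsilon^{-3}\ell$.*

For $\delta=0$ the pieces lie in affine subspaces, and a random linear map suffices. For any $\delta>0$, the offset between two pieces can point in arbitrarily many directions, and linear maps can fail.

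**Corollary III.1** (Curves)**.** *Let $0<\epsilon\le\frac12$. A piecewise smooth curve in $\mathbb R^N$ of total curvature $\kappa$, with corners counted by their turning angles, has a stable embedding with conditioning $\epsilon$ in dimension*
$$M\le C\epsilon^{-3}\log\frac{e+\kappa}{\epsilon}.$$

No bound on length or pointwise curvature is needed. This is also proved in Appendix B.

**Corollary III.2** (Stable recovery)**.** *Under the assumptions of Theorem III.1, and with the same $M$, there are maps $F:\mathbb R^N\to\mathbb R^M$ and $\Delta:\mathbb R^M\to\mathbb R^N$ such that for every signal $x$ and noise vector $\xi$,*
$$\|\Delta(F(x)+\xi)-x\|\le4\operatorname{dist}(x,\mathcal M)+2\|\xi\|.$$

As in [23], extend the embedding and its inverse by Kirszbraun's theorem, with constants $\frac32$ and $2$. Comparing $x$ with a nearest point of $\mathcal M$ gives the bound.

The next result shows that both the nonlinearity and the logarithm are needed. Its proof is in Appendix C.

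**Proposition III.1.** *Let $K\ge1$.*

*(a) For every $N\ge K+4$, there is a connected, embedded, closed $K$-manifold in $\mathbb R^N$ with $\bar V\le13K2^K$ on which every linear stable embedding with conditioning $\frac12$ has $M\ge N-K-2$.*

*(b) For every $n\ge2$, there is a closed immersed $K$-manifold, in some $\mathbb R^N$, with $\bar V\le C^Kn$ on which every stable embedding with conditioning $\frac12$ has $M\ge\log_7n$.*

## IV. Proof of Main Result

We prove Theorem III.2. Near a given point and at a given scale, the nearby pieces share a subspace of almost tangent directions, which we call the *spine*. As the scale grows, the spine loses dimension at most $K$ times.

Our map encodes displacements transverse to the spine with Gaussian matrices that vary with location and scale. It leaves displacements along the spine to coarser scales. Each difference vector is thereby split into at most $K+1$ almost orthogonal parts, and each matrix is responsible for a limited set of directions.

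We may assume that $N>K$ and that $X$ is finite. Indeed, after fixing the image of one point, the image of any other lies in a compact ball, so Tychonoff's theorem passes from finite subsets to $X$.

Write $X=X_1\cup\dots\cup X_n$, with projectors $P_1,\dots,P_n$ from Definition II.2. Let $\mathcal T$ be the family of subsets of $\{1,\dots,n\}$ with at most $K+1$ elements. With a small universal constant $c_0$, set
$$H=(K+1)\bigl(1+\log\max\{|\mathcal T|,15^Kn\}\bigr),\qquad \theta=\frac{c_0\epsilon}{H^2},\qquad \epsilon'=\frac{c_0\epsilon}K,$$
$$\sigma_j=\Bigl(\frac{\theta}{10K^2}\Bigr)^{K-j},\qquad \Lambda=\frac{K+1}{\sigma_0^2},\qquad B=\frac{H+K\log\Lambda}{c_0\epsilon},\qquad W=e^B.$$
Once $c_0$ is fixed, $B=O(K^2\ell/\epsilon)$, and (1) gives $\Lambda\delta\le\theta$ if $C_1$ is large enough.

### A. Spines

The restriction of $P_i^\perp$ to $X_i$ is $\delta$-Lipschitz. Extend it to a $\delta$-Lipschitz map $f_i$ from $\mathbb R^N$ to the range of $P_i^\perp$. Then $\nu_i=P_i^\perp-f_i$ vanishes on $X_i$.

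For nonempty $I\in\mathcal T$, let $Q_I=\sum_{i\in I}P_i^\perp$ have eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The *type* of $I$ is the least $j\ge0$ with $\lambda_{j+1}\ge\sigma_j^2$. It is at most $K$, because $\lambda_{K+1}\ge1$.

The spine $L_I$ is the span of the first $j$ eigenvectors, and $P_I$ is its projector. Let $Q_I^+$ be the inverse of $Q_I$ on $L_I^\perp$, extended by zero on $L_I$. Define
$$\nu_I=Q_I^+\sum_{i\in I}\nu_i,\qquad d_I(x)=\max\Bigl\{\|\nu_I(x)\|,\ \max_{i\in I}\|\nu_i(x)\|\Bigr\}.$$
The empty set is given type $0$, with $L_\emptyset=\{0\}$, $\nu_\emptyset(x)=x$ and $d_\emptyset(x)=\|x\|$.

Since $\|Q_I^+\|\le\sigma_0^{-2}$ and $\Lambda\delta\le\theta$, we have
$$\nu_I=P_I^\perp-f_I\quad\text{with }f_I\ \theta\text{-Lipschitz}.\tag{2}$$
In particular, $\nu_I$ and $d_I$ are $2$-Lipschitz. Also $d_{\{i\}}=0$ on $X_i$.

For $x\in X$ and $s\in\mathbb R$, let $j_x(s)$ be the least type among the sets $I$ with $d_I(x)\le e^s$. This function is nonincreasing, right-continuous and eventually zero. Let $w_s(x,\cdot)$ be the uniform distribution on the sets of type $j_x(s)$ with $d_I(x)\le e^s$.

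Call $s$ *regular* for $x$ if $j_x(s+\log\Lambda)=j_x(s)$. The irregular scales have total measure at most $K\log\Lambda$.

**Lemma IV.1** (Spines are nested)**.** *If $s$ is regular for $x$, $w_s(x,I)>0$ and $d_{I'}(x)\le e^s$, then $\|P_{I'}^\perp P_I\|\le\theta$.*

*Proof:* Let $j=j_x(s)$. The case $j=0$ is trivial, so assume $j\ge1$. Then $I$ and $I'$ are nonempty. Put $J=I\cup I'$.

We first find a nonempty $I''\subset J$ in $\mathcal T$ such that
$$\max_{i\in J}\|P_i^\perp z\|\le(2K+1)\max_{i\in I''}\|P_i^\perp z\|\quad\text{for all }z.\tag{3}$$
Fix $i_0\in J$, and let $\Omega$ be the union over $i\in J$ of the unit balls of the ranges of $P_i^\perp$. The set $P_{i_0}\Omega$ spans a space of dimension $k\le K$. Choose $g_1,\dots,g_k\in\Omega$ whose projections span a parallelepiped of maximal volume.

By Cramer's rule, every $g\in\Omega$ satisfies $P_{i_0}(g-\sum_lt_lg_l)=0$ for some $|t_l|\le1$. Hence
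$$|\langle g,z\rangle|\le\sum_l|\langle g_l,z\rangle|+(K+1)\|P_{i_0}^\perp z\|.$$
This gives (3), with $I''$ consisting of $i_0$ and the indices that supplied the $g_l$.

Now $d_{I''}(x)\le\Lambda e^s$, so by regularity $I''$ has type at least $j$. Its $j$th eigenvalue is therefore less than $\sigma_{j-1}^2$. Let $L$ be the span of its first $j$ eigenvectors. Since $I'$ also has type at least $j$, (3) gives, for unit $u\in L$,
$$\sigma_j^2\|P_{I'}^\perp u\|^2\le\langle Q_{I'}u,u\rangle\le(K+1)(2K+1)^2\sigma_{j-1}^2 .$$
Thus $\|P_{I'}^\perp P_L\|\le\theta/2$, and likewise $\|P_I^\perp P_L\|\le\theta/2$. Projectors of equal rank satisfy $\|P-P'\|=\|P^\perp P'\|$. So $\|P_I-P_L\|\le\theta/2$, and the claim follows. ∎

### B. Averaging

**Lemma IV.2.** *Let $\mathcal J$ be a finite set whose members have types in $\{0,\dots,K\}$, with $(K+1)(1+\log|\mathcal J|)\le H$. For $d\in[0,\infty)^{\mathcal J}$ with a zero entry, let $\mu_\varrho(d)$ be the uniform distribution on the members of least type in $\{I:d_I\le\varrho\}$.*

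*Then $\varrho\mapsto\mu_\varrho(d)$ has total variation at most $2H$ in $\ell_1$. Any two such vectors $d,d'$ satisfy*
$$\int_0^\infty\|\mu_\varrho(d)-\mu_\varrho(d')\|_1\,d\varrho\le4H\|d-d'\|_\infty .$$

*Proof:* If a nonempty set $S$ has $k$ members of its least type $j$, put
$$\phi(S)=\log k+(K-j)(1+\log|\mathcal J|)\in[0,H].$$
For $S\subset S'$, the two distributions differ in $\ell_1$ by at most $2(\phi(S')-\phi(S))$. When the least types agree, this follows from $1-k/k'\le\log(k'/k)$. Otherwise $\phi$ increases by at least $1$. This proves the first claim.

Let $t=\|d-d'\|_\infty$ and $d''=\min(d,d')$. The sublevel set of $d''$ at $\varrho$ lies between those of $d$ at $\varrho$ and at $\varrho+t$. Integrating the increase of $\phi$ between the latter two sets gives
$$\int_0^\infty\|\mu_\varrho(d)-\mu_\varrho(d'')\|_1\,d\varrho\le2Ht.$$
The same holds for $d'$. ∎

In particular, for $x,y\in X$,
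$$\int_{\mathbb R} e^s\|w_s(x)-w_s(y)\|_1\,ds\le8H\|x-y\|.\tag{4}$$

For each integer *level* $m$, define
$$c_m(s)=\cos\frac{\pi(s-mB)}{2B}\quad\text{on the window }|s-mB|<B,$$
and $c_m(s)=0$ elsewhere. Then
$$\sum_mc_m^2=1,\qquad\sum_m|c_m|\le2,\qquad\sum_m|c_m'|\le4/B.$$

For any collection of at most $K+1$ disjoint intervals $U$, integration by parts and Lemma IV.2 give
$$\sum_U\sum_m\sum_I\Bigl|\int_Uc_m'(s)\,w_s(x,I)\,ds\Bigr|\le4(K+1)+4H\le8H.\tag{5}$$
This bound does not depend on the number of levels involved.

### C. Covering Sets and the Embedding

Set $h_m=W^{m-2}$ and $R_m=h_{m+4}$. Let $A_m$ be a maximal $h_m$-separated subset of $X$, and let $a_m(x)$ be a point of $A_m$ nearest to $x$.

The projector $P_i$ shrinks distances in $X_i$ by at most a half. By volume comparison, a ball of radius $R\ge h_m$ therefore contains at most
$$n(5R/h_m)^K\tag{6}$$
points of $A_m$.

Let $p_m(x,\cdot)$ be the average, over $\varrho\in[0,h_m]$, of the uniform distribution on $\{a\in A_m:\|a-x\|\le h_m+\varrho\}$. It is supported within $2h_m$ of $x$. Apply Lemma IV.2, with a single type, to the numbers $(\|a-x\|-h_m)_+$ and $(\|a-y\|-h_m)_+$ for the points $a$ within $3h_m$ of $x$. This gives
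$$\|p_m(x)-p_m(y)\|_1\le4H\|x-y\|/h_m\quad\text{when }\|x-y\|\le h_m.\tag{7}$$

Let $\mathcal E_m(x,R)$ be the family of subspaces
$$\operatorname{span}\{a-a',\ \nu_{I_0}(a),\ \nu_{I_0}(a')\}+L_{I_0}+\dots+L_{I_K},$$
where $a,a'\in A_m$ lie within $R$ of $x$ and $I_0,\dots,I_K\in\mathcal T$. A vector is *$m$-local at $x$* if it belongs to a member of $\mathcal E_m(x,R_m)$. By (2), this includes the corresponding vectors $f_I(a)-f_I(a')$.

From now on, $m$ ranges over a finite interval of levels. We choose it to contain every level whose window contains the logarithm of a nonzero $\|x-y\|$ or $d_I(x)$, with $x,y\in X$.

**Lemma IV.3.** *For some $M\le CKB/\epsilon'^2$, there are $M\times N$ matrices $\Phi_m(x)$, $x\in X$, such that the following hold whenever $u$ is $m$-local at $x$.*

*(a) $\bigl|\|\Phi_m(x)u\|-\|u\|\bigr|\le\epsilon'\|u\|$.*

*(b) If $y\in X$ and $\|x-y\|\le R_m$, then*
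$$\|(\Phi_m(x)-\Phi_m(y))u\|\le W^{1/2}\|u\|\,\|x-y\|/R_m.$$

*(c) Let $k>m$, and suppose that $k=m+1$ or that $W^{k-1}\le d_I(x)\le W^{k+1}$ for some $I$. If $u'$ is $k$-local at $x$, then*
$$|\langle\Phi_m(x)u,\Phi_k(x)u'\rangle|\le\epsilon'\|u\|\|u'\|.$$

*Proof:* See Appendix A. ∎

This $M$ is $O(K^5\epsilon^{-3}\ell)$, as required. Define
$$\nu_{I,m}(x)=\sum_{a\in A_m}p_m(x,a)\bigl[\nu_I(a)+P_I(a-x)\bigr],\tag{8}$$
$$\eta_m(x)=-\int_{\mathbb R} c_m'(s)\sum_Iw_s(x,I)\,\nu_{I,m}(x)\,ds,\qquad F(x)=\sum_m\Phi_m(x)\eta_m(x).$$

Two observations will be used repeatedly.

- If $\|x-y\|\le W^{m+1}$, then (8) writes $\nu_{I,m}(y)$ as a convex combination of vectors that are $m$-local at $x$ and have length at most $d_I(y)+6h_m$.
- On the window of level $m$, we have $h_m\le e^s\le W^{m+1}$.

### D. Embedding Guarantee

Fix distinct $x,y\in X$, and put $z=x-y$, $r=\|z\|$ and $s_0=\log r$. We simplify $F(x)-F(y)$ in five steps. Errors are bounded by splitting them into local vectors and applying Lemma IV.3. The constants $C$ in this subsection do not depend on $c_0$.

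*Step 1: scales below $r$.* The part of $F(x)$ coming from $s<s_0$ has norm at most
$$\frac CB\int_{-\infty}^{s_0}e^s\,ds\le\frac{Cr}B,$$
and the same holds for $y$. Discard these parts, and write $\eta_m^>$ for the integral over $s\ge s_0$. Only levels with $r<W^{m+1}$ remain.

*Step 2: the matrices.* Replace $\Phi_m(y)$ by $\Phi_m(x)$. Since $\int c_m'=0$, the vector $\eta_m^>(y)$ vanishes unless the window of level $m$ contains $s_0$ or some $\log d_I(y)$. This leaves at most $2(|\mathcal T|+1)$ levels.

At each of them, $\eta_m^>(y)$ is a combination of vectors that are $m$-local at $x$, with total length at most $14W^{m+1}$. By Lemma IV.3(b), the total error is at most
$$C|\mathcal T|W^{-1/2}r\le Cr/B.$$

*Step 3: the weights.* Replace $w_s(y)$ by $w_s(x)$. For $s\ge s_0$, every $I$ in the support of either distribution has $d_I(y)\le3e^s$. By (4), the error is at most $CHr/B$.

Put $\bar x_m=\sum_ap_m(x,a)a$, and define $\bar y_m$ in the same way. By (2) and (8), what remains is $\sum_m\Phi_m(x)T_m$, where
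$$T_m=-\int_{s_0}^\infty c_m'(s)\sum_Iw_s(x,I)\bigl[\bar x_m-\bar y_m-P_Iz-g_{I,m}\bigr]ds,$$
$$g_{I,m}=\sum_a\bigl(p_m(x,a)-p_m(y,a)\bigr)\bigl(f_I(a)-f_I(a_m(x))\bigr).$$

*Step 4: the deviation from flatness.* The summands of $g_{I,m}$ are $m$-local at $x$. By (2), their total length is at most
$$\theta(r+3h_m)\|p_m(x)-p_m(y)\|_1\le16\theta Hr.$$
Here we use (7) if $r\le h_m$, and the trivial bound $2$ otherwise. By (5), dropping all the $g_{I,m}$ costs at most $C\theta H^2r$.

*Step 5: the spines.* Let $U_0,\dots,U_q$, in increasing order, be the maximal intervals of regular scales in $[s_0,\infty)$ on which $j_x$ is constant. Then $q\le K$. Choose $I_t$ in the support of $w_s(x)$ at the left endpoint of $U_t$, and put $\Pi_t=P_{I_t}$. The last interval has type $0$, so $\Pi_q=0$.

For $t\ge1$, let $s_t$ be the left endpoint of $U_t$. The function $j_x$ jumps there, so $e^{s_t}=d_I(x)$ for some $I$. Set $s_{q+1}=\infty$. Lemma IV.1 gives
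$$\|P_I-\Pi_t\|\le\theta\quad\text{if }s\in U_t\text{ and }w_s(x,I)>0,\tag{9}$$
$$\|\Pi_t^\perp\Pi_{t'}\|\le\theta\quad\text{if }t\le t'.\tag{10}$$

For $s\in[s_t,s_{t+1})$, replace $P_Iz$ by $\Pi_tz$ in $T_m$. Each difference $(P_I-\Pi_t)z$ is local and has length at most $r$. The irregular scales therefore cost at most $CrK\log\Lambda/B$. By (5) and (9), the regular scales cost at most $C\theta Hr$.

The integral can now be evaluated, and equals
$$c_m(s_0)(\bar x_m-\bar y_m-\Pi_0z)+\sum_{t=1}^qc_m(s_t)(\Pi_{t-1}-\Pi_t)z .$$
At most two levels have $c_m(s_0)\ne0$, and they satisfy $h_m\le r/W$. So replacing $\bar x_m-\bar y_m$ by $a_m(x)-a_m(y)$ costs at most $Cr/W$. Call the resulting vector $u_m$. It is $m$-local at $x$.

Collecting the five steps,
$$\Bigl\|F(x)-F(y)-\sum_m\Phi_m(x)u_m\Bigr\|\le C\Bigl(\frac{H+K\log\Lambda}B+\theta H^2\Bigr)r\le Cc_0\epsilon r.\tag{11}$$

*The main term.* At most $2(K+1)$ of the $u_m$ are nonzero. Suppose $u_m$ and $u_k$ are nonzero, with $m<k$. Then $s_0<(m+1)B$. If $c_k(s_0)\neq0$, this forces $k=m+1$. Otherwise the window of level $k$ contains some $s_t$ with $t\ge1$.

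In both cases Lemma IV.3(c) applies. Together with part (a), it gives
$$\Bigl|\,\Bigl\|\sum_m\Phi_m(x)u_m\Bigr\|^2-\sum_m\|u_m\|^2\Bigr|\le3\epsilon'\Bigl(\sum_m\|u_m\|\Bigr)^2\le Cc_0\epsilon\sum_m\|u_m\|^2.\tag{12}$$

It remains to estimate $\sum_m\|u_m\|^2$. Put $\Pi_{-1}=\mathrm{Id}$ and $z_t=(\Pi_{t-1}-\Pi_t)z$, so that $z=z_0+\dots+z_q$. Let $\tilde u_m=\sum_tc_m(s_t)z_t$. Then $u_m=\tilde u_m$ except at two levels at most, where they differ by at most $2r/W$.

For $t<t'$, (10) shows that $\Pi_{t-1}$ and $\Pi_t$ each move $z_{t'}$ by at most $2\theta r$. Hence
$$|\langle z_t,z_{t'}\rangle|=|\langle z,(\Pi_{t-1}-\Pi_t)z_{t'}\rangle|\le4\theta r^2.$$
The sum $\sum_mc_m(s_t)c_m(s_{t'})$ lies in $[0,1]$, and it equals $1$ when $t=t'$. Therefore
$$\Bigl|\sum_m\|\tilde u_m\|^2-r^2\Bigr|\le4(K+1)^2\theta r^2\le4c_0\epsilon r^2.\tag{13}$$

Combining (11), (12) and (13) gives
$$\bigl|\|F(x)-F(y)\|-r\bigr|\le Cc_0\epsilon r.$$
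Choosing $c_0$ small enough proves Theorem III.2. ∎

## V. Conclusions and Future Work

The two roles of the condition number can be separated. Bounds on curvature and volume guarantee a nonlinear stable embedding in dimension logarithmic in the volume. They give linear maps no comparable guarantee, so results such as [1] cannot do without an assumption like self-avoidance.

We do not claim that the powers of $K$ and $\epsilon$ are optimal. A polygon through $n$ points has total curvature at most $\pi n$. The JL lower bound [24] thus shows that some curves need dimension $c\epsilon^{-2}\log\kappa$ when $\epsilon$ is small and $\kappa\ge\epsilon^{-3}$. In this range, Corollary III.1 is within a factor $O(1/\epsilon)$ of optimal. It is open whether dimension $O(\epsilon^{-2}(K+\log(e+\bar V)))$ always suffices in Theorem III.1.

Our map depends on the manifold, and we have not studied the cost of evaluating it. It would be useful to know whether its local Gaussian matrices can be replaced by one structured RIP matrix with slowly varying column phases.

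## Appendix

### A. Proof of Lemma IV.3

Let $\chi_m(x,\cdot)=p_{m+4}(x,\cdot)/\|p_{m+4}(x,\cdot)\|_2$. This unit vector is supported within $2R_m$ of $x$, on at most $\lambda=10^Kn\le e^H$ points by (6). For $\|x-y\|\le R_m$, (7) gives
$$\|\chi_m(x)-\chi_m(y)\|_1\le12\lambda H\,\frac{\|x-y\|}{R_m}\le\frac{W^{1/2}}2\,\frac{\|x-y\|}{R_m}.\tag{14}$$

Set
$$\Phi_m(x)=\sum_{b\in A_{m+4}}\chi_m(x,b)\,G_{m,b}.$$
We choose the matrices $G_{m,b}$ one level at a time, in decreasing order of $m$. With all higher levels fixed, draw them independently with i.i.d. $\mathcal N(0,1/M)$ entries. Each $\Phi_m(x)$ then has this same distribution.

For $a\in A_m$, impose the following tests for every $E\in\mathcal E_m(a,2R_m)$.

1. The singular values of $\Phi_m(a)$ on $E$ lie within $\epsilon'/2$ of $1$.
2. Every $G_{m,b}$ with $\|b-a\|\le4R_m$ has norm at most $2$ on $E$.
3. The restriction of $\Phi_m(a)$ to $E$, followed by projection onto $\Phi_k(a)E'$, has norm at most $\epsilon'/4$. This is required for every $E'\in\mathcal E_k(a,2R_k)$ and every level $k>m$ such that $k=m+1$ or $W^{k-2}\le d_I(a)\le W^{k+2}$ for some $I$.

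The third test involves at most $5|\mathcal T|+1$ levels $k$. By (6) and $|\mathcal T|^{K+1}\le e^H$, there are at most $e^{CKB}$ tests at $a$.

Every subspace involved has dimension at most $K^2+K+3$. If $M$ is a sufficiently large constant multiple of $KB/\epsilon'^2$, each test therefore fails with probability at most $2e^{-c\epsilon'^2M}$.

The tests at $a$ share no random matrix with those at $a'$ unless $\|a-a'\|\le8R_m$. By (6), there are at most $e^{CKB}$ such points $a'$. The local lemma gives a choice that passes every test at level $m$.

Now let $x\in X$ and $a=a_m(x)$. For every $k\ge m$, we have $\mathcal E_k(x,R_k)\subset\mathcal E_k(a,2R_k)$. The second test and (14) prove (b).

By (b), passing from $\Phi_k(a)$ to $\Phi_k(x)$ changes the image of a unit $k$-local vector by at most $W^{-3}\le\epsilon'/20$, for every $k\ge m$. The first test now gives (a). Since $|d_I(x)-d_I(a)|\le2h_m$, every level $k$ allowed in (c) is covered by the third test, which gives (c). ∎

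### B. Proofs of Theorem III.1 and Corollary III.1

Rescale so that $\tau=1$. The second fundamental form of $\mathcal M$ then has norm at most $1$. Hence the tangent projector $P_a$ is a $1$-Lipschitz function of $a$ in geodesic distance.

Let $\delta\le\frac12$ and $\varrho=\delta/4$. Two points of the geodesic ball of radius $\varrho$ about $a$ are joined by a geodesic of length $s\le2\varrho$ that stays within $2\varrho$ of $a$. Their difference has length at least $s-s^2/2\ge s/2$. Its component normal to the tangent space at $a$ is at most $2\varrho s$. So the image of this ball is $(K,\delta)$-flat.

On the ball of radius $\varrho/2$, projection onto the tangent space at $a$ has a derivative with singular values in $[\frac12,1]$. Lifting line segments shows that its image contains a $K$-ball of radius $\varrho/4$. The geodesic ball therefore has volume at least $\omega_K(\varrho/4)^K$. Taking a maximal $\varrho$-separated set in geodesic distance covers $\mathcal M$ by at most $\bar V(16/\delta)^K$ flat pieces.

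A curve of total curvature $\kappa$ can be cut into at most $1+2\kappa/\delta$ arcs whose interiors turn by at most $\delta/2$. Each such arc is $(1,\delta)$-flat.

In both cases we may take $2\le n\le e^{\ell_0}(16/\delta)^K$, where $\ell_0=\log(e+\bar V)$ or $\ell_0=\log(e+\kappa)$, respectively. Put $t=K\ell_0/\epsilon\ge2$ and $\delta=t^{-C'K}$. Then $\ell\le(C'+5)t^3$, and so
$$K\ell/\epsilon\le(C'+5)t^4\le t^{C'/C_1}$$
for a large enough universal $C'$. This is (1).

Finally, $K^2\log\ell_0\le\ell_0+K^2\log K^2$, which gives $\ell\le C(\ell_0+K^2\log(K/\epsilon))$. Theorem III.2 now yields both statements. ∎

### C. Proof of Proposition III.1

We construct curves. For $K\ge2$, take the product with the unit sphere of $\mathbb R^K$. This multiplies the volume by $K\omega_K$ and keeps the curvature bounded by the larger of $1$ and that of the curve.

(a) Let $N'=N-K-2\ge2$. Choose a smooth map $g$ from $\mathbb R$ to the unit sphere of $\mathbb R^{N'}$ such that $g(t+\pi)=-g(t)$ and the image of $g$ contains a $\frac18$-net of the sphere. For small $\mu>0$, the closed curve
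$$\gamma(t)=(\cos2t,\ \sin2t,\ \mu g(t))$$
is embedded, has length at most $13$, and has curvature at most $2$. Taking $\tau=\frac12$ gives the bound on $\bar V$.

We have $\gamma(t)-\gamma(t+\pi)=(0,0,2\mu g(t))$. A linear embedding with conditioning $\frac12$ therefore maps each point of the net to a vector with length in $[\frac12,\frac32]$. Its norm on $\mathbb R^{N'}$ is then at most $\frac32\cdot\frac87=\frac{12}7$. Its least singular value there is at least $\frac12-\frac18\cdot\frac{12}7>0$. Hence $M\ge N'$.

(b) Fix a smooth function $\psi$ with compact support in $(0,2\pi)$, such that $\psi(\pi)=1$ and $\psi'$ is nonzero at $\pi/2$ and $3\pi/2$. Let $e_0,\dots,e_n$ be orthonormal. Concatenate the loops
$$t\mapsto(\sin t)e_0+\psi(t)e_j,\qquad 0\le t\le2\pi,\quad j=1,\dots,n.$$
The result is a smooth closed immersed curve with curvature at most $C$ and length at most $Cn$. It passes through $e_1,\dots,e_n$.

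Under an embedding with conditioning $\frac12$, the images of these points have mutual distances in $[\frac{\sqrt2}2,\frac{3\sqrt2}2]$. Comparing volumes gives $n\le7^M$. ∎
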